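\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\ddsm}{dDSM\xspace}
\newcommand{\poll}{\textbf{Poll}\xspace}
\newcommand{\revpoll}{\textbf{Revealing Poll}\xspace}
\newcommand{\search}{\textbf{Search}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\uf}{\underline{f}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
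\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\minimize}{minimize}

\title{A dyadic sufficient decrease for the convergence of direct searches\\ to a single local minimizer of a discontinuous function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note strengthens the convergence theorems of Audet, Bouchet and Bourdin for directional direct search methods (\ddsm) with a revealing or a covering step.
Those theorems describe accumulation points of the incumbent solutions, and a convex example shows that the revealing step does not make the sequence itself converge.
The note proposes to measure the sufficient decrease with the ultrametric of a randomly shifted dyadic grid, scaled by a vanishing schedule.
For every schedule that vanishes slowly enough, the whole sequence then converges almost surely to a local minimizer, with a rate on the objective values.
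The objective function may be discontinuous, and no partition into continuity sets, isolated minimizer or Kurdyka--\L{}ojasiewicz inequality is required.
Explicit schedules are given for semialgebraic and piecewise H\"older functions, and the rate is optimal up to a logarithmic factor for Lipschitz functions.
Finally, some dependence of the schedule on the function is shown to be unavoidable: in dimension at least two, no method based on function evaluations converges to a local minimizer with a probability bounded away from zero on all the functions allowed by the earlier theorems.
\end{abstract}

%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Derivative-free optimization deals with problems whose objective function is known only through its values (see, \textit{e.g.}, \cite{AuHa2017,CoScVi2009}).
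The problem considered here is
\begin{equation*}
	\minimize_{x \in \R^n}~ f(x),
\end{equation*}
where $f:\R^n \to \R\cup\{+\infty\}$ may be discontinuous and equals $+\infty$ at infeasible points.
At iteration $k$, a \textit{directional Direct Search Method} (\ddsm) tries to improve an incumbent solution $x_k$ with a free \search step, and then with a \poll step that evaluates $x_k+\alpha_k d$ for $d$ in a positive spanning set $D_k$.
The step parameter $\alpha_k$ is reduced when the iteration is unsuccessful.
A \textit{refining subsequence} is a subsequence of unsuccessful iterations along which $\alpha_k \to 0$ and $x_k$ converges, and its limit is a \textit{refined point}.

Vicente and Cust\'odio~\cite{ViCu2012} derive optimality conditions at a refined point $x_*$ of a discontinuous function, provided that $f(x_k) \to f(x_*)$.
Audet, Bouchet and Bourdin~\cite{ABB2022} show that this proviso may fail.
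They restore it by inserting, between the two usual steps, the \revpoll step of~\cite{AuBaKo22}, which samples uniformly a ball of fixed radius $R$ around $x_k$.
Their later paper~\cite{ABB2024} replaces this step by a \textit{covering} step and obtains local optimality, which appears to be the strongest available conclusion for a \ddsm on a discontinuous function.
With $\B_r(x)$ the open Euclidean ball of radius $r$ centered at $x$, $L(x_0) = \{x : f(x) \leq f(x_0)\}$ and $X = \{x : f(x) < +\infty\}$, the main conclusions of these two papers may be summarized as follows.

\begin{quote}\textbf{\cite[Theorem~1]{ABB2022}, unconstrained case.}
	Suppose that $L(x_0)$ is bounded, that $f$ is bounded below, and that each refined point has a neighborhood split into finitely many sets $B_i$, with $\cl(B_i) = \cl(\inte(B_i))$, on each of which $f$ is Lipschitz-continuous.
	If $f$ is lower semicontinuous at a refined point $x_*$, then almost surely $f(x_k) \to f(x_*)$.
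	Moreover, $x_*$ is Clarke stationary if it is interior to some $B_i$, and the trial points are dense near $x_*$ otherwise.
\end{quote}

\begin{quote}\textbf{\cite[Theorem~1]{ABB2024}.}
	Suppose that $f$ is bounded below, has bounded sublevel sets and is lower semicontinuous on $X$, and that $X$ is split into countably many sets $X_i \subseteq \cl(\inte(X_i))$ on each of which $f$ is continuous.
	With a covering step of radius $R$, every refined point $x_*$ satisfies $\lim_k f(x_k) = \inf f(\B_R(x_*))$, and this value equals $f(x_*)$ when $x_* \in X$.
\end{quote}

Neither theorem asserts that $(x_k)_{k\in\N}$ converges, and neither gives a rate.
The uniqueness of the refined point is in fact an assumption in the analysis of the published version of~\cite{ABB2022} (see~\cite[Section~1]{ABB2024}).
The recent random exploration step of~\cite{GrHa2026}, designed for locally Lipschitz functions, also leads to a statement on accumulation points.
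Descent methods may fail to converge even on smooth functions~\cite{AbMaAn2005}, and convergence of the whole sequence is usually derived from a Kurdyka--\L{}ojasiewicz inequality, with a stationary point as the limit~\cite{AbMaAn2005,AtBoSv2013,KhMoTr2023}.

The present note obtains the convergence of the whole sequence to a local minimizer.
Section~\ref{sec:counterexample} first shows that~\cite[Algorithm~1]{ABB2022} lacks this property, whatever its forcing function.
Section~\ref{sec:new/algo} then changes the test used to accept a trial point.
The main result, Theorem~\ref{th:main} in Section~\ref{sec:new/analysis}, replaces the partitions above by a weaker condition on the volume of sublevel sets.
For a lower semicontinuous $f$ and a slowly vanishing sequence of parameters $(\tau_j)_j$, it states that almost surely
\begin{equation*}
	x_k \to x_*, \qquad f(x_*) = \min f(\B_R(x_*)), \qquad f(x_k)-f(x_*) = o(\tau_{j(k)}),
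\end{equation*}
where $j(k)$ counts the \revpoll evaluations up to iteration $k$.
The \search and \poll steps are arbitrary.
The \revpoll evaluations may be as infrequent as desired, which addresses the saving of evaluations suggested in~\cite[Section~5]{ABB2022}.
Section~\ref{sec:new/explicit} gives explicit choices of $(\tau_j)_j$.

A second purpose of this note is to determine how far such a theorem can go.
Theorem~\ref{th:impossible} in Section~\ref{sec:limits} shows that no single method, of direct search type or not, converges to a local minimizer on all the functions covered by the two theorems above.
Proposition~\ref{prop:rate} shows that the rate obtained for Lipschitz functions is nearly optimal.

%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A two-variable convex counterexample}
\label{sec:counterexample}
%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section builds an instance of~\cite[Algorithm~1]{ABB2022} with two refined points.
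That algorithm accepts a trial point $t$ when $f(t) < f(x_k)-\overline{\rho}(\norm{t-x_k})$, where $\overline{\rho} \geq 0$ satisfies $\overline{\rho}(a)/a \to 0$ as $a \searrow 0$, and it then skips the remaining steps of the iteration.
Under this test, a long displacement requires almost no decrease once it is cut into short ones.
With coordinates written as superscripts, consider
\begin{equation}
	\label{eq:example}
	f(x) = \lvert x^{(2)}\rvert + \max\{0,\lvert x^{(1)}\rvert-1\} \quad \mbox{for all } x \in \R^2.
\end{equation}

Take $x_0 = (0,\sqrt{2})$, $\alpha_0 = 1$, the four coordinate directions in the \poll step, and one point per \revpoll step.
The step parameter is halved after a failure and kept after a success.
The iterations are grouped into phases.
A phase starting at $w = (a,b)$ with $b \neq 0$, after $u$ unsuccessful iterations in total, has the target $w' = ((-1)^u, b/2)$.
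It selects an integer $N \geq 1$ with $\overline{\rho}(\norm{w'-w}/N) < \abs{b}/(2N)$.
During $N$ iterations, the \search step proposes the points $w+\frac{i}{N}(w'-w)$, $i = 1,\dots,N$.
The phase ends with one iteration whose \search step is empty.

\begin{proposition}
	\label{prop:counterexample}
	For every $R>0$ and every forcing function $\overline{\rho}$, this instance almost surely has both $(1,0)$ and $(-1,0)$ as refined points.
\end{proposition}

\begin{proof}
	Almost surely, every trial point has an irrational second coordinate, so all phases are well defined.
	Along the segment from $w$ to $w'$, the second term of~\eqref{eq:example} is nonincreasing.
	Each \search point thus lowers $f$ by at least $\abs{b}/(2N)$ and is accepted.
	Since $f(w') \leq f(w)/2$, the target of phase $q \in \N$ satisfies $f(w') \leq 2^{-q}$.
	The set $\{f<2^{-q}\}$ has area at most $8\times 2^{-q}$, so almost surely only finitely many \revpoll steps succeed, by the Borel--Cantelli lemma.
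	The \poll step at $w'$ fails whenever $2f(w') \leq \alpha_k$.
	Hence $\alpha_k$ cannot be eventually constant.
	There are therefore infinitely many failures, and $\alpha_k \to 0$.
	These failures occur at targets whose first coordinates alternate between $1$ and $-1$ and whose second coordinates tend to $0$.
\end{proof}

%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A \ddsm whose incumbent solutions converge}
\label{sec:new}
%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The counterexample exploits the fact that short steps may add up to a long displacement.
This cannot happen when lengths are measured with an ultrametric.
Section~\ref{sec:new/algo} builds an acceptance test on this observation, Section~\ref{sec:new/analysis} analyzes the resulting algorithm, and Section~\ref{sec:new/explicit} specializes the analysis to two classes of functions.

%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
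\subsection{An algorithm with a dyadic sufficient decrease}
\label{sec:new/algo}
%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Given a shift $s \in [0,1)^n$, the \textit{cells of level} $m \in \N$ are the cubes $s+2^{-m}(a+[0,1)^n)$ with $a \in \Z^n$.
They partition $\R^n$, and each level refines the previous one.
Define
\begin{equation*}
	\delta(x,y) = \inf\{2^{-m} : x \mbox{ and } y \mbox{ lie in the same cell of level } m\},
\end{equation*}
with $\delta(x,y) = 2$ when no cell contains both points.
Thus $\delta(x,y) \leq 2^{-m}$ if and only if $x$ and $y$ share their cell of level $m$.

A \textit{schedule} is a positive nonincreasing sequence $(\tau_j)_{j \geq 1}$ tending to $0$, such that $(j\tau_j)_{j\geq1}$ is nondecreasing and tends to $+\infty$.
Let $\rho : \R^+ \to \R^+$ be continuous, nondecreasing and zero exactly at $0$, for instance $\rho(a) = a^2$.
The \revpoll step is run at prescribed iterations $0 = k_1 < k_2 < \cdots$, and $j(k) = \max\{j : k_j \leq k\}$.
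With $\ua_k = \min_{i \leq k}\alpha_i$, a trial point $t$ is said to \textit{dominate} $x_k$ when
\begin{equation}
	\label{eq:test}
	f(t) \ < \ f(x_k) - \tau_{j(k)}\, \rho\big(\ua_k + \delta(t,x_k)\big).
\end{equation}

\begin{algorithm}[ht]
	\caption{\ddsm with a \revpoll step and a dyadic sufficient decrease}
	\label{algo}
	\textbf{Initialization.}
	Select $x_0 \in X$, $\alpha_0>0$, $0<\beta_1\leq\beta_2<1\leq\gamma$, $R>0$, the function $\rho$, a schedule $(\tau_j)_j$ and the indices $(k_j)_j$.
	Draw $s$ uniformly in $[0,1)^n$.

	\smallskip
	\textbf{For} $k = 0,1,2,\dots$ \textbf{do}
	\begin{itemize}
		\item[] \textbf{Revealing Poll step.}
		If $k = k_j$ for some $j$, draw $u_j$ uniformly in $\B_R(0)$ and evaluate $t_j = x_k+u_j$.
		If this point dominates $x_k$, take it as $x_{k+1}$ and go to the update.
		\item[] \textbf{Search step.}
		Evaluate a finite, possibly empty, set $S_k \subset \R^n$.
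		If one of its points dominates $x_k$, take such a point as $x_{k+1}$ and go to the update.
		\item[] \textbf{Poll step.}
		Evaluate $\{x_k+\alpha_k d : d \in D_k\}$ for a finite positive spanning set $D_k$.
		If one of these points dominates $x_k$, take such a point as $x_{k+1}$.
		If none does, let $x_{k+1} = x_k$.
		\item[] \textbf{Update.}
		Pick $\alpha_{k+1}$ in $[\alpha_k,\gamma\alpha_k]$ when $x_{k+1} \neq x_k$ (success), and in $[\beta_1\alpha_k,\beta_2\alpha_k]$ when $x_{k+1} = x_k$ (failure).
	\end{itemize}
\end{algorithm}

Algorithm~\ref{algo} differs from~\cite[Algorithm~1]{ABB2022} by the test~\eqref{eq:test} and by the timing of the \revpoll step.
Its free choices may be random and may depend measurably on $s$ and on the past.
The only requirement is that $u_j$ be independent of the $\sigma$-algebra $\F_j$ generated by $s$ and by everything produced before $u_j$ is drawn.

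Several ingredients come from earlier work.
The use of the smallest step parameter $\ua_k$ follows~\cite{ABB2024}.
Random search with a required decrease that depends on a sample count appears in~\cite{Wardi1989}.
Randomly shifted dyadic grids are a standard tool in approximation algorithms~\cite{Arora1998}.
The related task of selecting a convergent sequence from approximate solution sets is studied, for bandit problems, in~\cite{PoBeCe2025}.
The use of an ultrametric in a sufficient decrease test appears to be new.

%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Convergence analysis of Algorithm~\ref{algo}}
\label{sec:new/analysis}
%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section proves Theorem~\ref{th:main} through four lemmas.
Local optimality needs the required decrease to vanish, and this could allow infinitely many changes of cell.
The key point, Lemma~\ref{lem:gap}, is that the decrease still available vanishes faster than the required one.
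The next assumption holds throughout Section~\ref{sec:new}.

\begin{assumption}
	\label{hyp:basic}
	The function $f$ is Borel measurable and bounded below, and $L(x_0)$ is bounded.
\end{assumption}

The incumbent solutions remain in $L(x_0)$, and $f(x_k)$ decreases to a finite random limit $f_*$.
Write $y_j = x_{k_j}$, and let $Z$ be the nonempty set of accumulation points of $(y_j)_j$.
Whether or not $t_j$ is accepted,
\begin{equation}
	\label{eq:key}
	f_* \ \leq \ f(x_{k_j+1}) \ \leq \ f(t_j) + \tau_j\,\rho\big(\ua_{k_j}+\delta(t_j,y_j)\big).
\end{equation}
As is classical for random search~\cite{SoWe1981}, essential infima with respect to the Lebesgue measure $\vol$ are the relevant quantities.
Define
\begin{equation*}
	\uf(x) = \sup_{r>0}\ \essinf_{\B_r(x)} f \quad \mbox{for all } x \in \R^n.
\end{equation*}
The function $\uf$ is lower semicontinuous, because $\uf \geq \essinf_{\B_r(x)} f$ on the open set $\B_r(x)$.
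Call $f$ \textit{thick} at $x$ when $\uf(x) \leq f(x)$.
For $x \in X$, this means that $\{y \in \B_r(x) : f(y)<f(x)+\varepsilon\}$ has positive volume for all $r,\varepsilon>0$.

\begin{lemma}
	\label{lem:alpha}
	Every run of Algorithm~\ref{algo} satisfies $\ua_k \to 0$ and has a refining subsequence.
\end{lemma}

\begin{proof}
	Suppose that $\alpha_k \geq a>0$ for all $k$, and let $\sigma_k$ count the successes among iterations $0,\dots,k-1$.
	The inequality $a \leq \alpha_0\gamma^{\sigma_k}\beta_2^{k-\sigma_k}$ gives $\liminf_k \sigma_k/k>0$.
	Since $j(i) \leq k$ for $i<k$, each of these successes lowers $f$ by at least $\tau_k\rho(a)$.
	Hence $\sigma_k\tau_k\rho(a) \leq f(x_0)-f_*$, which contradicts $k\tau_k \to +\infty$.
	Thus $\ua_k \to 0$.
	The infinitely many iterations with $\ua_{k+1}<\ua_k$ are failures and satisfy $\alpha_k \leq \ua_{k+1}/\beta_1$.
	As $L(x_0)$ is bounded, they contain a refining subsequence.
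\end{proof}

The second lemma extends~\cite[Lemma~2]{ABB2022}.
It treats all accumulation points at once by means of a countable family of targets, as does~\cite[Lemma~4.2]{GrHa2026} in another setting.

\begin{lemma}
	\label{lem:reveal}
	Almost surely, for every $z \in Z$, the points $(t_j)_j$ are dense in $\B_R(z)$ and $f_* \leq \uf(y)$ for all $y \in \B_R(z)$.
\end{lemma}

\begin{proof}
	Consider the sets $U$ and $U \cap \{f<q\}$, where $q$ is rational and $U$ is an open ball with rational center and radius.
	Let $\mathcal{A}$ be the countable family of those having positive volume.
	For $A \in \mathcal{A}$,
	\begin{equation*}
		\PP(t_j \in A \mid \F_j) = \frac{\vol(A \cap \B_R(y_j))}{\vol(\B_R(0))}.
	\end{equation*}
	L\'evy's extension of the Borel--Cantelli lemma~\cite[Section~12.15]{Williams1991} states that events $E_j \in \F_{j+1}$ occur infinitely often almost surely on $\{\sum_j \PP(E_j \mid \F_j) = +\infty\}$.
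	Therefore, almost surely, every $A \in \mathcal{A}$ that is included in $\B_R(y_j)$ for infinitely many $j$ contains $t_j$ for infinitely many $j$.

	Fix such a run, $z \in Z$ and $y \in \B_R(z)$.
	There are arbitrarily small rational balls $U$ with $y \in U$ and $\cl(U) \subset \B_R(z)$.
	Each of them is included in $\B_R(y_j)$ for infinitely many $j$, which proves the density.
	For any rational $q>\uf(y)$, the set $U \cap \{f<q\}$ has positive volume, so $f(t_j)<q$ for infinitely many $j$.
	For these indices, \eqref{eq:key} gives $f_* \leq q+\tau_j\rho(\alpha_0+2)$.
	Hence $f_* \leq q$, and the claim follows.
\end{proof}

A cell that touches a set of minimizers only on its boundary may contain very few good points.
The third lemma shows that the random shift excludes this situation.
It relies on the classical fact that the positive level sets of a distance function are negligible~\cite{Erdos1945}, whose proof is recalled.

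\begin{lemma}
	\label{lem:grid}
	Let $A \subseteq \R^n$ be nonempty.
	For almost every shift $s$, every cell whose closure meets $A$ has an interior that meets $A$.
\end{lemma}

\begin{proof}
	For $\lambda>0$, let $\Gamma_\lambda = \{x : \dist_\infty(x,A) = \lambda\}$, where $\dist_\infty$ is the distance in the maximum norm.
	Given $x \in \Gamma_\lambda$, take $z \in \cl(A)$ with $\norm{x-z}_\infty = \lambda$.
	The cube $\{y : \norm{y-z}_\infty<\lambda\}$ is disjoint from $\Gamma_\lambda$, and it fills a fraction at least $2^{-n}$ of every small cube centered at $x$.
	The closed set $\Gamma_\lambda$ thus contains no density point, and it is negligible by the Lebesgue density theorem.

	If the closure of a cell of level $m$ meets $A$ and its interior does not, then its center lies in $\Gamma_\lambda$ with $\lambda = 2^{-m-1}$.
	The exceptional shifts are therefore covered by countably many translates of negligible sets.
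\end{proof}

The possible limits of the algorithm belong to the deterministic bounded set
\begin{equation*}
	M = \big\{z \in \cl(L(x_0)) \ : \ \uf(z) \leq f(x_0) \mbox{ and } \uf(z) \leq \uf(y) \mbox{ for all } y \in \B_R(z)\big\}.
\end{equation*}
Two points of $M$ at distance less than $R$ have the same value of $\uf$.
Hence $\uf(M)$ is a finite subset of $\R$.
For $c \in \uf(M)$, write $M_c = \{z \in M : \uf(z) = c\}$.
For $z \in M$ and $r,\varepsilon>0$, the volume
\begin{equation*}
	v(z,r,\varepsilon) = \vol\big(\{y \in \B_r(z) : f(y)<\uf(z)+\varepsilon\}\big)
\end{equation*}
is positive by the definition of $\uf$.
A schedule is called \textit{slow for $f$} when
\begin{equation}
	\label{eq:slow}
	\lim_{j \to \infty}\ \frac{j}{\ln\ln j}\ v(z,r,\eta\tau_j) = +\infty
	\quad \mbox{for all } z \in M,\ r>0 \mbox{ and } \eta>0.
\end{equation}
No uniformity in $z$ is required, and Theorem~\ref{th:main} shows that slow schedules always exist.

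\begin{lemma}
	\label{lem:gap}
	Let the schedule be slow for $f$.
	Almost surely, if $f$ is thick at $y_j$ for all large $j$, then $f(x_k)-f_* = o(\tau_{j(k)})$ and the sequence $(x_k)_{k\in\N}$ converges.
\end{lemma}

\begin{proof}
	First, fix $c \in \uf(M)$ and a level $m$ with $\sqrt{n}\,2^{-m}<R$.
	Let $\mathcal{Q}$ be the family of the cells of level $m$ whose interior meets $M_c$.
	It is finite, it depends only on $s$, and it is almost surely nonempty by Lemma~\ref{lem:grid}.
	Set
	\begin{equation*}
		G_j(Q) = \{y \in Q : f(y)<c+2^{-m}\tau_j\}
		\quad \mbox{and} \quad
		p_j = \min_{Q \in \mathcal{Q}} \frac{\vol(G_j(Q))}{\vol(\B_R(0))}.
	\end{equation*}
	The sequence $(p_j)_j$ is nonincreasing.
	Each $Q \in \mathcal{Q}$ contains a ball centered at a point of $M_c$, so~\eqref{eq:slow} gives $jp_j/\ln\ln j \to +\infty$.
	Let $E_j \in \F_{j+1}$ be the event that, for some $Q \in \mathcal{Q}$, one has $y_j \in Q$ and $t_j \notin G_j(Q)$.
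	Since $y_j \in Q$ implies $Q \subset \B_R(y_j)$, it holds that $\PP(E_j \mid \F_j) \leq 1-p_j$.
	Successive conditioning yields
	\begin{equation*}
		\PP\Big(\bigcap_{2^\ell<j\leq2^{\ell+1}} E_j \ \Big|\ s\Big) \ \leq \ \exp\big(-2^\ell p_{2^{\ell+1}}\big) \ \leq \ \ell^{-2}
	\end{equation*}
	for all $\ell$ beyond an index that depends on $s$.
	By the Borel--Cantelli lemma applied conditionally on $s$, almost surely,
	\begin{equation}
		\label{eq:block}
		\mbox{for all large } \ell, \mbox{ there is } j \in (2^\ell,2^{\ell+1}] \mbox{ such that } E_j \mbox{ does not occur.}
	\end{equation}
	Hence, with probability one, \eqref{eq:block} holds for all the countably many pairs $(c,m)$, the conclusion of Lemma~\ref{lem:reveal} holds, and that of Lemma~\ref{lem:grid} holds for every $M_c$.
	Fix such a run, and suppose that $f$ is thick at $y_j$ for all large $j$.

	Second, let us prove the rate.
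	For $z \in Z$, the inequalities $\uf(y_j) \leq f(y_j)$ and the lower semicontinuity of $\uf$ give $\uf(z) \leq f_*$.
	By Lemma~\ref{lem:reveal}, it follows that $\uf(z) = f_*$ and $z \in M$.
	Thus $Z \subseteq M_c$ for $c = f_*$.
	Take this value of $c$ and any level $m$ as above.
	The bounded sequence $(y_j)_j$ visits finitely many cells of level $m$.
	For all large $j$, the cell of $y_j$ is therefore visited infinitely often.
	Its closure then meets $Z$, so this cell belongs to $\mathcal{Q}$ by Lemma~\ref{lem:grid}.

	Let $k$ be large, define $\ell$ by $2^{\ell+1}<j(k)\leq2^{\ell+2}$, and take $j$ from~\eqref{eq:block}.
	The cell $Q$ of $y_j$ belongs to $\mathcal{Q}$, so $t_j \in G_j(Q)$.
	In particular $\delta(t_j,y_j) \leq 2^{-m}$, and also $\ua_{k_j} \leq 2^{-m}$ by Lemma~\ref{lem:alpha}.
	From $j<j(k)<4j$ one gets $k_j+1 \leq k$ and $\tau_j \leq \frac{j(k)}{j}\tau_{j(k)} \leq 4\tau_{j(k)}$.
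	Then~\eqref{eq:key} gives
	\begin{equation*}
		0 \ \leq \ f(x_k)-f_* \ \leq \ f(x_{k_j+1})-c \ \leq \ 4\tau_{j(k)}\big(2^{-m}+\rho(2^{1-m})\big).
	\end{equation*}
	Since $m$ may be arbitrarily large, $f(x_k)-f_* = o(\tau_{j(k)})$.

	Third, let us prove the convergence.
	By~\eqref{eq:test}, every iteration satisfies
	\begin{equation*}
		\rho\big(\delta(x_{k+1},x_k)\big) \ \leq \ \frac{f(x_k)-f(x_{k+1})}{\tau_{j(k)}} \ \leq \ \frac{f(x_k)-f_*}{\tau_{j(k)}}.
	\end{equation*}
	For any $m \in \N$, the right-hand side is eventually smaller than $\rho(2^{-m})$.
	From then on, $x_{k+1}$ lies in the same cell of level $m$ as $x_k$.
	All later incumbent solutions thus lie in a single set of diameter $\sqrt{n}\,2^{-m}$, and $(x_k)_{k\in\N}$ is a Cauchy sequence.
\end{proof}

\begin{assumption}
	\label{hyp:thick}
	The function $f$ is thick at every point.
\end{assumption}

Assumption~\ref{hyp:thick} takes the place of the partitions in~\cite{ABB2022,ABB2024}.
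If $f$ is continuous on a set $A \subseteq \cl(\inte(A))$ and $x \in A$, then $\{y \in \B_r(x) : f(y)<f(x)+\varepsilon\}$ has a nonempty interior, so $f$ is thick at $x$.
The partition of~\cite{ABB2024} therefore implies Assumption~\ref{hyp:thick}, and that of~\cite{ABB2022} implies thickness near each refined point.
The converse is false.
The function equal to $0$ on the Smith--Volterra--Cantor set and to $1+\abs{x}$ elsewhere on $\R$ is lower semicontinuous and thick everywhere.
It has no such partition near any minimizer, since that set is nowhere dense.

\begin{theorem}
	\label{th:main}
	Under Assumption~\ref{hyp:basic}, Algorithm~\ref{algo} has the following properties.
	\begin{enumerate}
		\item For any schedule, almost surely, every $z \in Z$ satisfies $f_* \leq f(y)$ at each point $y \in \B_R(z)$ where $f$ is thick, and the trial points are dense in $\B_R(z)$.
		In particular, $\lim_k f(x_k) = f(z)$ if $f$ is thick and lower semicontinuous at $z$.
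		\item If Assumption~\ref{hyp:thick} holds and the schedule is slow for $f$, then almost surely the whole sequence $(x_k)_{k\in\N}$ converges to a point $x_*$, which is the unique refined point, and
		\begin{equation*}
			f(x_k) - \inf f(\B_R(x_*)) \ = \ o(\tau_{j(k)}).
		\end{equation*}
		If $f$ is lower semicontinuous at $x_*$, then $f(x_*) = \min f(\B_R(x_*)) = \lim_k f(x_k)$.
		\item There is a schedule $(\overline{\tau}_j)_j$, depending only on $f$, $x_0$ and $R$, such that every schedule with $\liminf_j \tau_j/\overline{\tau}_j>0$ is slow for $f$.
	\end{enumerate}
\end{theorem}

\begin{proof}
	The first item follows from Lemma~\ref{lem:reveal}, since lower semicontinuity at $z$ gives $f(z) \leq f_*$.

	For the second item, Lemma~\ref{lem:gap} provides the limit $x_*$ and the estimate $f(x_k)-f_* = o(\tau_{j(k)})$.
	This limit is a refined point by Lemma~\ref{lem:alpha}.
	The first item gives $f_* \leq \inf f(\B_R(x_*))$, and equality holds because $x_k \in \B_R(x_*)$ for large $k$.
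	The last claim also follows from the first item.

	For the third item, one may suppose that $M \neq \emptyset$.
	For each integer $i \geq 1$, let $\omega_i = \inf_{z \in M} v(z,1/i,1/i^2)$.
	Each of the finitely many bounded sets $M_c$ is covered by finitely many balls $\B_{1/(2i)}(z')$ with $z' \in M_c$.
	If $z \in M_c$ lies in such a ball, then $v(z,1/i,1/i^2) \geq v(z',1/(2i),1/i^2)>0$.
	Hence $\omega_i>0$.
	Choose positive integers $J_1<J_2<\cdots$ with $J_i \geq \omega_i^{-2}$.
	Let $b_j = 1$ for $j<J_1$ and $b_j = 1/i$ for $J_i \leq j<J_{i+1}$.
	This sequence is nonincreasing, tends to $0$ and satisfies $b_j \geq 1/j$.
	Therefore $\overline{\tau}_j = (b_1+\dots+b_j)/j$ is a schedule, and $\overline{\tau}_j \geq b_j$.
	For $z \in M$, $i \geq \max\{1/r,1/\eta\}$ and $J_i \leq j<J_{i+1}$,
	\begin{equation*}
		v(z,r,\eta\overline{\tau}_j) \ \geq \ v(z,1/i,1/i^2) \ \geq \ \omega_i \ \geq \ j^{-1/2}.
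	\end{equation*}
	Thus $(\overline{\tau}_j)_j$ is slow.
	Since $\eta$ is arbitrary in~\eqref{eq:slow}, so is any schedule that eventually exceeds a positive multiple of it.
\end{proof}

Theorem~\ref{th:main} compares with the earlier results as follows, for Borel functions.
When the \revpoll step is run at every iteration, $Z$ contains all the refined points.
The first item then gives, for any schedule and under weaker regularity, the conclusions quoted in Section~\ref{sec:intro}, since a local minimizer near which $f$ is Lipschitz-continuous is Clarke stationary.
These conclusions are almost sure, as in~\cite{ABB2022}, whereas those of~\cite{ABB2024} are deterministic.
The second and third items add the convergence of the whole sequence and a rate, however sparse the indices $(k_j)_j$ are.

Assumption~\ref{hyp:thick} may even be dropped when all trial points have absolutely continuous distributions.
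Indeed, each point where $f$ is not thick lies in a negligible set of the form $U \cap \{f<q\}$, with $U$ and $q$ rational, so $f$ is thick almost everywhere.
Almost surely, either $x_k = x_0$ for all $k$, or $f$ is thick at $x_k$ for all large $k$.
With a slow schedule, Lemmas~\ref{lem:reveal} and~\ref{lem:gap} then show, under Assumption~\ref{hyp:basic} alone, that $x_k$ converges to a point $x_*$ with $\lim_k f(x_k) \leq \essinf_{\B_R(x_*)} f$.

%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Explicit schedules for semialgebraic and piecewise H\"older functions}
\label{sec:new/explicit}
%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section shows that one fixed schedule is slow for two large classes of functions, so that no constant attached to $f$ has to be known.

\begin{proposition}
	\label{prop:explicit}
	The schedule $\tau_j = 1/\ln(j+1)$ is slow for $f$ in both of the following cases.
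	\begin{enumerate}
		\item The restriction of $f$ to $X$ is semialgebraic.
		\item There are $\nu \in (0,1]$, $\kappa \geq n$ and finitely many Borel sets $X_i$ with union $X$, such that $f$ is $\nu$-H\"older on the bounded subsets of each $X_i$, and $\liminf_{r \searrow 0} r^{-\kappa}\vol(X_i \cap \B_r(z))>0$ for all $z \in \cl(X_i)$.
	\end{enumerate}
	In the second case, Assumption~\ref{hyp:thick} holds, and every schedule with $\tau_j\,(j/\ln\ln j)^{\nu/\kappa} \to +\infty$ is slow for $f$.
\end{proposition}

\begin{proof}
	Fix $z \in M$ and $r>0$.
	In the first case, the set $\{y \in \B_r(z) : f(y)<\uf(z)+\varepsilon\}$ is semialgebraic and has positive volume, so it has a nonempty interior.
	Let $g(\varepsilon) \in (0,r]$ be the supremum of the radii of the balls that it contains.
	The function $g$ is semialgebraic by the Tarski--Seidenberg theorem.
	A semialgebraic function of one variable grows at most polynomially at infinity~\cite[Proposition~2.6.1]{BoCoRo1998}.
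	Applied to $a \mapsto 1/g(1/a)$, this gives $q>0$ such that $g(\varepsilon) \geq \varepsilon^q$ for small $\varepsilon$.
	Thus $v(z,r,\varepsilon) \geq \vol(\B_1(0))\,\varepsilon^{nq}$ for small $\varepsilon$, and~\eqref{eq:slow} holds for $\tau_j = 1/\ln(j+1)$.

	In the second case, $f$ is thick at each $x \in X_i$, because $f$ is continuous on $X_i$ and $X_i$ has positive volume in every ball centered at $x$.
	By the definition of $\uf$, there are points $w_\ell \to z$ with $f(w_\ell)<\uf(z)+1/\ell$.
	Infinitely many of them lie in the same $X_i$.
	Hence $z \in \cl(X_i)$, and $f(y) \leq \uf(z)+H\norm{y-z}^\nu$ on $X_i \cap \B_1(z)$ for some $H>0$.
	It follows that, for some $a>0$ and all small $\varepsilon$,
	\begin{equation*}
		v(z,r,\varepsilon) \ \geq \ \vol\big(X_i \cap \B_{(\varepsilon/H)^{1/\nu}}(z)\big) \ \geq \ a\,\varepsilon^{\kappa/\nu}.
	\end{equation*}
	This gives~\eqref{eq:slow} for all the stated schedules.
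\end{proof}

The values $\nu = 1$ and $\kappa = n$ cover all locally Lipschitz functions, and the discontinuous functions made of finitely many Lipschitz pieces that satisfy an interior cone condition.
For these, take $\tau_j = (\ln(j+1)/j)^{1/n}$, $k_j = j-1$ and a bounded number of evaluations per iteration.
Then, almost surely, the incumbent solutions converge and the gap in Theorem~\ref{th:main} after $N$ evaluations is
\begin{equation}
	\label{eq:rate}
	o\big((\ln N/N)^{1/n}\big).
\end{equation}
In particular, Algorithm~\ref{algo} handles the counterexample of Section~\ref{sec:counterexample}: on the function~\eqref{eq:example}, it converges almost surely to a single global minimizer, whatever its \search step.

%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two limitations shared by all methods}
\label{sec:limits}
%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

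This section shows that the dependence of the schedule on $f$ cannot be removed from Theorem~\ref{th:main}, and that the exponent in~\eqref{eq:rate} cannot be improved.
A \textit{method} is any procedure that, at each time $N \geq 1$, evaluates $f$ at a point $w_N$ and then reports a point $\hat{x}_N$.
Both points are measurable functions of a random seed and of the values observed so far.
All runs are defined on the same probability space of seeds.
If $f$ and $g$ agree at the first $N$ points evaluated in the run on $f$, then the runs on $f$ and $g$ coincide up to time $N$.

%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Construction of a family of two-piece functions}
\label{sec:limits/functions}
%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $n \geq 2$, and call $h(x) = x^{(n)}$ the \textit{height} of $x$.
For a set $T = \cl(\inte(T)) \subseteq [-1,1]^n$ containing the origin, define
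\begin{equation*}
	f_T(x) = \left\{\begin{array}{ll} h(x) & \mbox{if } x \in T, \\ 2+\norm{x} & \mbox{otherwise.} \end{array}\right.
\end{equation*}
This function is lower semicontinuous, is bounded below, has bounded sublevel sets, and is $1$-Lipschitz on $T$ and on the open complement of $T$.
It thus satisfies the hypotheses of both theorems quoted in Section~\ref{sec:intro}, as well as Assumptions~\ref{hyp:basic} and~\ref{hyp:thick}.
Its local minimizers are the local minimizers of $h$ on $T$.
The sets $T$ used below descend in ever flatter zigzags.

A \textit{slide} is a finite union $T \subset (-1,1)^n$ of compact convex sets with nonempty interiors, which contains the origin and on which $h$ has a unique local minimizer $p(T)$.
A small closed ball centered at the origin is an example.
For an open interval $I \subseteq (-1,1)$ and $a \geq -1$, let $V(I,a) = \{x \in (-1,1)^n : x^{(1)} \in I,\ h(x)>a\}$.
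A \textit{position} is a triple $\pi = (T,I,a)$, where $T$ is a slide and $p(T) \in V(I,a)$.
A slide $T'$ \textit{extends} $\pi$ when
\begin{equation*}
	T \subseteq T' \quad \mbox{and} \quad T' \setminus T \subseteq V(I,a) \cap \{h<h(p(T))\}.
\end{equation*}
In that case $(T',I,a)$ is a position, and every slide that extends it also extends $\pi$.
A \textit{chain} from $\pi$ is a sequence of slides $(T_i)_{i\in\N}$ such that $T_0 = T$ and each $T_{i+1}$ extends $(T_i,I,a)$.
Its \textit{limit} is $T_\infty = \cl(\cup_i T_i)$, which is the closure of its interior.

\begin{lemma}
	\label{lem:slides}
	Let $\pi = (T,I,a)$ be a position.
	\begin{enumerate}
		\item For every nonempty open interval $I' \subseteq I$, some slide $T'$ extends $\pi$ and has $p(T') \in V(I',a)$.
		\item If $T_\infty$ is the limit of a chain from $\pi$, then every local minimizer of $f_{T_\infty}$ has its first coordinate in $\cl(I)$.
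		\item Given a method, a time $N$ and $\varepsilon>0$, there is $a' \in [a,h(p(T)))$ such that, for the limit $T_\infty$ of any chain from $(T,I,a')$, the runs on $f_T$ and $f_{T_\infty}$ coincide up to time $N$ with probability at least $1-\varepsilon$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	Write $p = p(T)$.
	For the first item, take a closed ball $W \subset V(I',a) \cap \{h<h(p)\}$ and let $T' = T \cup \conv(\{p\} \cup W)$.
	On the convex hull, which contains $p$, the only local minimizer of $h$ is the lowest point of $W$.
	On $T$, the only one is $p$.
	Hence the lowest point of $W$ is the only local minimizer on $T'$.
	The set $T'$ extends $\pi$ because $V(I,a)$ is convex.

	Next, the limit of a chain from $\pi$ satisfies
	\begin{equation}
		\label{eq:slab}
		T_\infty \setminus T \ \subseteq \ \{x : x^{(1)} \in \cl(I),\ a \leq h(x)<h(p)\}.
	\end{equation}
	Only the strict inequality needs an argument, and only for a nonconstant chain.
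	If $T_i \neq T$, then $h(p(T_i))<h(p)$ and $T_\infty \subseteq T_i \cup \{h \leq h(p(T_i))\}$, which proves it.
	The second item follows, since a local minimizer of $f_{T_\infty}$ that lies in $T$ equals $p$.

	Finally, the slabs $\{a' \leq h<h(p)\}$ decrease to the empty set as $a' \nearrow h(p)$.
	For $a'$ close to $h(p)$, the first $N$ points evaluated in the run on $f_T$ thus avoid the slab with probability at least $1-\varepsilon$.
	By~\eqref{eq:slab} applied to $(T,I,a')$, the functions $f_T$ and $f_{T_\infty}$ agree outside this slab.
\end{proof}

%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{No method converges on the whole family}
\label{sec:limits/impossible}
%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The next proof draws the method alternately to two distant regions, in the spirit of the diagonal arguments used for identification in the limit~\cite{Gold1967}.
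A self-improving inequality then brings the probability of success down to zero.

\begin{theorem}
	\label{th:impossible}
	Let $n \geq 2$.
	For every method and every $\varepsilon>0$, there is a function $f_T$ as in Section~\ref{sec:limits/functions} such that $(\hat{x}_N)_N$ converges to a local minimizer of $f_T$ with probability less than $\varepsilon$.
\end{theorem}

\begin{proof}
	Fix the method, and let $C(T)$ be the event that the points reported in the run on $f_T$ converge to a local minimizer of $f_T$.
	It is measurable, since the local minimizers of a lower semicontinuous function form an $F_\sigma$ set.
	Call a chain \textit{regular} if, for every $N$, the probability that the runs on $f_{T_i}$ and $f_{T_\infty}$ coincide up to time $N$ tends to $1$ as $i \to \infty$.
	Let $\E(\pi)$ be the set of limits of regular chains from $\pi$.
	It is nonempty, because constant chains are regular.
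	If $T'$ extends $\pi = (T,I,a)$, and $(T',I',a')$ is a position with $I' \subseteq I$ and $a' \geq a$, then $\E(T',I',a') \subseteq \E(\pi)$, as one sees by placing $T$ in front of a chain.
	For a position $\pi$ and an event $F$, let
	\begin{equation*}
		\mu(\pi,F) = \inf_{T \in \E(\pi)} \PP(F \cap C(T)).
	\end{equation*}
	Let $\theta \in [0,1]$ be the smallest constant such that $\mu(\pi,F) \leq \theta\,\PP(F)$ for all $\pi$ and $F$.
	It suffices to prove that $\theta = 0$.
	Suppose that $\theta>0$, fix $\pi$ and $F$, and write $\mu = \mu(\pi,F)$.

	First, let us show that the method can be drawn to any region.
	Consider a position $\pi' = (T',I',a')$ with $\E(\pi') \subseteq \E(\pi)$, an open interval $J \supset \cl(I')$ and $N \in \N$.
	For $N'>N$, let $A(T,N')$ be the event that $F$ occurs and that the run on $f_T$ reports a point with first coordinate in $J$ at some time in $(N,N']$.
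	Let $q$ be the supremum of $\PP(A(T,N'))$ over $N'>N$ and over the slides $T$ that extend $\pi'$.
	The claim is that
	\begin{equation}
		\label{eq:attract}
		q \ \geq \ \mu/\theta.
	\end{equation}
	Given $\eta>0$, choose such a pair $(T,N')$ for which $A = A(T,N')$ satisfies $\PP(A) \geq q-\eta$.
	Let $a''$ be given by the third item of Lemma~\ref{lem:slides} for $(T,I',a')$, $N'$ and $\eta$.
	By the definition of $\theta$, some $\widetilde{T} \in \E(T,I',a'') \subseteq \E(\pi')$ satisfies
	\begin{equation*}
		\PP(A \cap C(\widetilde{T})) \ \leq \ \theta\,\PP(A)+\eta \ \leq \ \theta q+\eta.
	\end{equation*}
	Let $\widetilde{A}$ be the increasing union of the events $A(\widetilde{T},N'')$ over $N''>N$.
	Each of them has probability at most $q$, because $\widetilde{T}$ is the limit of a regular chain whose terms extend $\pi'$.
	Hence $\PP(\widetilde{A}) \leq q$.
	The choice of $a''$ gives $\PP(A \cap \widetilde{A}) \geq \PP(A)-\eta \geq q-2\eta$, so $\PP(\widetilde{A} \setminus A) \leq 2\eta$.
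	The second item of Lemma~\ref{lem:slides} gives $F \cap C(\widetilde{T}) \subseteq \widetilde{A}$.
	Therefore
	\begin{equation*}
		\mu \ \leq \ \PP(F \cap C(\widetilde{T})) \ \leq \ \PP(A \cap C(\widetilde{T}))+\PP(\widetilde{A} \setminus A) \ \leq \ \theta q+3\eta,
	\end{equation*}
	which proves~\eqref{eq:attract}.

	Second, let us make the method oscillate.
	Write $\pi = (T_0,I,a_0)$ and $N_0 = 0$.
	Choose nonempty open intervals $I_0,I_1 \subset I$, and open intervals $J_0 \supset \cl(I_0)$ and $J_1 \supset \cl(I_1)$ at positive distance from each other.
	Given $T_{i-1}$, $a_{i-1}$ and $N_{i-1}$, let $b \in \{0,1\}$ be the parity of $i$.
	The first item of Lemma~\ref{lem:slides} gives a slide $T'$ that extends $(T_{i-1},I,a_{i-1})$ and for which $\pi' = (T',I_b,a_{i-1})$ is a position.
	Apply~\eqref{eq:attract} to $\pi'$, $J_b$ and $N_{i-1}$.
	This gives a slide $T_i$ extending $\pi'$ and a time $N_i>N_{i-1}$ such that $\PP(A(T_i,N_i)) \geq \mu/\theta-2^{-i}$.
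	Then let $a_i \geq a_{i-1}$ be given by the third item of Lemma~\ref{lem:slides} for $(T_i,I,a_{i-1})$, $N_i$ and $2^{-i}$.

	The sequence $(T_i)_{i\in\N}$ is a chain from $\pi$, and its tail starting at $T_i$ is a chain from $(T_i,I,a_i)$ with the same limit $T_\infty$.
	The runs on $f_{T_i}$ and $f_{T_\infty}$ thus coincide up to time $N_i$ with probability at least $1-2^{-i}$.
	In particular, $T_\infty \in \E(\pi)$.
	Let $A_i$ be the event that $F$ occurs and that the run on $f_{T_\infty}$ reports a point with first coordinate in $J_b$ at some time in $(N_{i-1},N_i]$, where $b$ is the parity of $i$.
	Then $\PP(A_i) \geq \mu/\theta-2^{1-i}$.
	Since these events are included in $F$,
	\begin{equation*}
		\PP(A_i \cap A_{i+1}) \ \geq \ 2\mu/\theta-\PP(F)-2^{2-i}.
	\end{equation*}
	By the reverse Fatou lemma, infinitely many of the events $A_i \cap A_{i+1}$ occur with probability at least $2\mu/\theta-\PP(F)$.
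	When they do, $F$ occurs and the reported points do not converge.
	Hence
	\begin{equation*}
		\mu \ \leq \ \PP(F \cap C(T_\infty)) \ \leq \ 2\,\PP(F)-2\mu/\theta,
		\quad \mbox{that is,} \quad
		\mu \ \leq \ \frac{2\theta}{2+\theta}\,\PP(F).
	\end{equation*}
	This holds for all $\pi$ and $F$, and $2\theta/(2+\theta)<\theta$, which contradicts the minimality of $\theta$.
\end{proof}

%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{No method has a better exponent on Lipschitz functions}
\label{sec:limits/rate}
%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The order $N^{-1/n}$ is the classical worst case in Lipschitz global optimization, for a function that depends on $N$~\cite{NeYu1983}.
Since~\eqref{eq:rate} concerns a fixed function, the next proposition repeats the classical construction at infinitely many scales (see~\cite{HiJi2026} for other asymptotic lower bounds).
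The condition on $L(x_0)$ ensures that $\inf f(\B_R(x_*)) = \min f$ for every $x_* \in \cl(L(x_0))$, so the gap is the one bounded in Theorem~\ref{th:main}.

\begin{proposition}
	\label{prop:rate}
	Let $n \geq 1$, $x_0 \in \R^n$, $R>0$, and let $e_N = o(N^{-1/n})$ be positive.
	For every method, there is a $1$-Lipschitz function $f$, with $L(x_0)$ of diameter less than $R$, such that almost surely
	\begin{equation*}
		\limsup_{N \to \infty}\ \frac{\min_{\ell \leq N} f(w_\ell)-\min f}{e_N} \ = \ +\infty.
	\end{equation*}
\end{proposition}

\begin{proof}
	Let $Q_0$ be a closed cube centered at $x_0$ with diameter less than $R$, and let $f_0 = \dist_\infty(\cdot,Q_0)$.
	Suppose that $f_i$ is $1$-Lipschitz for the maximum norm and equals its minimum $c_i$ on a closed cube $Q_i$ of side $\lambda_i$.
	Choose an integer $d>i$ so large that $N_i = d^n$ and $\Delta_i = \lambda_i/(2^{i+2}d)$ satisfy $\Delta_i \geq i\,e_{N_i}$.
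	Divide $Q_i$ into $(2^id)^n$ closed cubes of side $4\Delta_i$.
	The interior of one of them, denoted $Q'_i$, is visited by the first $N_i$ evaluations of the run on $f_i$ with probability at most $2^{-in}$.
	Let $Q_{i+1}$ be the cube concentric with $Q'_i$ of side $2\Delta_i$, and set
	\begin{equation*}
		f_{i+1} = \min\{f_i,\ c_i-\Delta_i+\dist_\infty(\cdot,Q_{i+1})\}.
	\end{equation*}
	This function is $1$-Lipschitz and equals its minimum $c_i-\Delta_i$ on $Q_{i+1}$.
	It agrees with $f_i$ outside $\inte(Q'_i)$, because the second term equals $c_i+\dist_\infty(\cdot,Q'_i) \geq f_i$ there.

	Since $\sum_i \Delta_i<+\infty$, the functions $f_i$ converge uniformly to a $1$-Lipschitz function $f$.
	It satisfies $L(x_0) \subseteq Q_0$, $\min f \leq c_i-\Delta_i$, and $f = f_i$ outside $\inte(Q'_i)$.
	With probability at least $1-2^{-in}$, the first $N_i$ values observed on $f$ are thus at least $c_i \geq \min f+i\,e_{N_i}$.
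	By the Borel--Cantelli lemma, this almost surely holds for all large $i$.
\end{proof}

%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}
%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This note turns the subsequential guarantees of~\cite{ABB2022,ABB2024} into the convergence of the whole sequence to a local minimizer, by changing the acceptance test and without any evaluation beyond those of the \revpoll step.
Theorems~\ref{th:main} and~\ref{th:impossible} together settle the order of the quantifiers when $n \geq 2$.
Each lower semicontinuous function satisfying Assumptions~\ref{hyp:basic} and~\ref{hyp:thick} is handled by all sufficiently slow schedules, while no method handles all these functions at once.

The results are asymptotic, and the dyadic term may reject useful short steps across the boundary of a coarse cell.
This effect can be postponed by replacing $\delta$ with $0$ in~\eqref{eq:test} for as long as $\sum_{i<k}\norm{x_{i+1}-x_i}$ stays below a prescribed budget.
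Theorem~\ref{th:main} remains true for this variant.
Only the third part of the proof of Lemma~\ref{lem:gap} needs the dyadic term to be present, and a sequence that never exhausts the budget converges because it has finite length.

Several questions remain open.
It is not known here whether the factor $\ln\ln j$ in Proposition~\ref{prop:explicit} can be removed by another sampling rule, or whether Theorem~\ref{th:impossible} has an analogue for $n = 1$.
A deterministic or mesh-based version of Algorithm~\ref{algo}, built on the covering step of~\cite{ABB2024}, would also be of interest.

%% %%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
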